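\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Sharp rates for AEGDM]{Sharp Convergence Rates for the Adaptive Gradient Method with Energy and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case rate of AEGDM, the adaptive gradient method with energy and momentum of Liu and Tian, in stochastic nonconvex optimization. The known rate depends on the dimension and on the final energy, which can decay exponentially under noise. We remove both dependences. With momentum $\mu$ and the best base learning rate, the squared gradient norm attainable in $T$ steps has exact order
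\[
\min\Big\{LM,\ \sigma_g\sqrt{\frac{LM}{T}}+\frac{LM}{(1-\mu)T}+(1-\mu)\frac{M\sigma_g^2}{a}+\beta^2\Big\},
\]
provided $(1-\mu)\sigma_f^2/a^2$ is below a constant. Here $L$ is the smoothness constant, the shifted losses lie in $[a,a+M]$, $\sigma_f$ and $\sigma_g$ are the noise levels of loss and gradient, and $\beta\le\sigma_f\sigma_g/a$ measures the correlation of the two noises. Thus momentum removes the error caused by exhaustion of the energy. If the noises are independent, AEGDM with fixed shift and batch size attains the optimal rate $T^{-1/2}$ exactly when $1-\mu$ has order $T^{-1/2}$. If loss and gradient come from the same smooth sample, it attains this rate for the expected square root of the shifted loss.
\end{abstract}
\maketitle

\section{Introduction}
On a smooth nonconvex problem, stochastic gradient descent (SGD) reduces the squared gradient norm to $O(T^{-1/2})$ in $T$ steps \cite{GL13}, and this rate is optimal under bounded variance \cite{AC23}. It is the natural benchmark for adaptive methods.

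AEGD \cite{LT20} adapts its step through an auxiliary energy, which decreases for every base learning rate. AEGDM \cite{LT22} adds momentum to it and performs well in training neural networks. Its convergence theorem \cite[Theorem 4.6]{LT22} bounds the gradients multiplied by the smallest final energy. The accompanying lower bound on the energy \cite[Theorem 4.7]{LT22} is positive only if the momentum is below $1/n$, where $n$ is the dimension. Under persistent noise the energy does run out, and the iteration can stop short of a stationary point. This leads to the following question.

\smallskip
{\bf Can AEGDM reach the optimal stochastic rate with its finite supply of energy, and how much momentum does this take?}
\smallskip

We answer it with matching upper and lower bounds. Our contributions are these.
\begin{itemize}
\item We prove a convergence rate that is free of the energy and of the dimension. It does not require bounded stochastic gradients.
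\item We bound the energy from below, with or without noise, for every momentum parameter. This confirms the expectation stated in \cite[Section 6]{LT22} for the noiseless case.
\item We find the worst-case error as a function of momentum, horizon, shift and noise. The error due to loss of energy is proportional to $1-\mu$, so it can be removed without increasing the shift or the batch size.
\item We show that the only error which no learning rate or momentum can remove comes from correlation between loss noise and gradient noise. We also identify the objective whose stationary points AEGDM finds in that case.
\end{itemize}

\subsection{Further related work}
SGEM \cite{LT22b} combines energy and momentum in another way. The stochastic rate in \cite{LT22b} also depends on the final energy, and estimating this energy is left open there. The paper \cite{LT22c} studies a deterministic variant with momentum. For exact gradients and a scalar energy without momentum, Feng and Liu \cite{FL25} obtain the rate $O(1/T)$ for any learning rate, provided the shift is large enough. Relaxed schemes \cite{ZZ23,ZM24} change the algorithm by realigning the energy with the loss.

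Several ingredients of our proofs have precedents. The sum of potential and kinetic energy is the classical Lyapunov function for the heavy-ball method \cite{P64}; see \cite{LG20} for an analysis of stochastic momentum. Our energy estimate is a discrete stochastic version of the conservation law found for the limiting ODE in \cite[Section 6]{LT22}. Cutkosky and Mehta \cite{CM20} showed that momentum near one can replace large batches in normalized SGD. Bias from step sizes that depend on the current sample is known for AdaGrad \cite{LO19} and for Polyak steps \cite{OL22}. Lower bounds obtained by interpolating a prescribed trajectory appear in \cite{DS20,GT23}. Finally, the term $\sigma_g\sqrt{LM/T}$ in our lower bound is the known bound of \cite{CD20,AC23}.

\subsection{Organization}
Section \ref{s:rev} recalls AEGDM, and Section \ref{s:par} motivates our choice of parameters. The results are stated in Section \ref{s:res} and discussed in Section \ref{s:dis}. The appendices contain the proofs.

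\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $x_{t,i}$ for coordinate $i$ of $x_t$. Products and quotients of vectors are taken coordinatewise. For a positive vector $r$, let $\ip xy_r=\sum_ir_ix_iy_i$ and $\|x\|_r^2=\ip xx_r$. The symbol $\E_t$ denotes expectation given all samples drawn before step $t$.

\section{Review of AEGDM}\label{s:rev}
We minimize $f:\R^n\to\R$ from a fixed point $\theta_0$. Step $t$ receives estimates $\tilde f_t$ of $f(\theta_t)$ and $g_t$ of $\nabla f(\theta_t)$. Given a shift $c$, a base learning rate $\eta>0$ and a momentum $\mu\in[0,1)$, AEGDM starts from $m_0=0$ and $r_0=(\tilde f_0+c)^{1/2}\mathbf 1$, and computes
\begin{equation}\label{alg}
\begin{aligned}
v_t&=\frac{g_t}{2(\tilde f_t+c)^{1/2}},& m_{t+1}&=\mu m_t+v_t,\\
r_{t+1}&=\frac{r_t}{1+2\eta v_t^2},&\theta_{t+1}&=\theta_t-2\eta r_{t+1}m_{t+1}.
\end{aligned}
\end{equation}
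In \cite{LT22} one has $\tilde f_t=f(\theta_t;\xi_t)$ and $g_t=\nabla f(\theta_t;\xi_t)$ with independent samples $\xi_t$. We call this \emph{joint sampling}. For bounded losses and stochastic gradients, Theorem 4.6 of that paper gives
\begin{equation}\label{old}
\frac1T\E\Big[\min_ir_{T,i}\sum_{t<T}\|\nabla f(\theta_t)\|^2\Big]\le\frac{C_1+C_2n+C_3\sigma_g\sqrt{nT}}{\eta T}.
\end{equation}
To deduce convergence one needs $\eta T\min_ir_{T,i}\to\infty$. However, if noise keeps $|v_{t,i}|\ge u>0$ in one coordinate, then $r_{T,i}\le r_{0,i}(1+2\eta u^2)^{-T}$. In that case $\eta Tr_{T,i}\le r_{0,i}/(2u^2)$ for every $\eta$ and $T$.

\section{The proposed parameter choice}\label{s:par}
From now on,
\[
\delta=1-\mu.
\]
A slowly varying gradient is accumulated about $1/\delta$ times in $m_t$, so it moves the iterate with effective learning rate $\eta/\delta$. The energy update sees only $v_t$, so noise consumes energy at a rate proportional to $\eta$. These two rates can be chosen separately. The choice
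\begin{equation}\label{tune}
\mu=1-T^{-1/2},\qquad \eta=\eta_1/T
\end{equation}
keeps $\eta T$ bounded, while $\eta/\delta$ has the order $T^{-1/2}$ appropriate for SGD.

A second difficulty is that the numerator and denominator of $v_t$ may be correlated. Then $\E_tv_t$ need not be parallel to $\nabla f(\theta_t)$. This effect disappears if $\tilde f_t$ is evaluated on a separate sample, which costs one more loss evaluation and no more gradients. We call this \emph{independent sampling}. Our analysis covers both kinds of sampling.

\section{Theoretical results}\label{s:res}
\subsection{Stochastic setting}
\begin{assumption}\label{asp}
There are constants $L>0$ and $0<a<B$ such that the following hold almost surely for all $t$. We put $M=B-a$.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item {\bf Smoothness:} $f$ is differentiable, $f+c\ge a$ on $\R^n$, and
\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2\quad\text{for all }x,y.
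\]
\item {\bf Bounded loss:} $a\le\tilde f_t+c\le B$.
\item {\bf Unbiasedness:} $\E_t\tilde f_t=f(\theta_t)$ and $\E_tg_t=\nabla f(\theta_t)$.
\item {\bf Bounded variance:} with $\sigma_f\le M$,
\[
\E_t|\tilde f_t-f(\theta_t)|^2\le\sigma_f^2,\qquad \E_t\|g_t-\nabla f(\theta_t)\|^2\le\sigma_g^2.
\]
\item {\bf Correlation:} with $0\le\beta\le\sigma_f\sigma_g/a$,
\[
\Big\|\E_t\Big[\Big(\frac{f(\theta_t)+c}{\tilde f_t+c}\Big)^{1/2}\big(g_t-\nabla f(\theta_t)\big)\Big]\Big\|\le\beta.
\]
\end{enumerate}
\end{assumption}

Item 5 is no restriction. It always holds with $\beta=\sigma_f\sigma_g/a$ (Lemma \ref{l:basic}), and under independent sampling it holds with $\beta=0$. The bound $\sigma_f\le M$ can be arranged by item 2. The other conditions are those of \cite[Theorem 4.6]{LT22} without the gradient bound, with $a$ chosen at most $\inf f+c$.

Below, $C$ denotes a large constant, and $\gamma$ and $\eta_0$ denote small positive constants. They depend only on an upper bound for
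\[
\kappa=\max\Big\{\frac Ba,\frac{\sigma_g^2}{La}\Big\},
\]
and so do the constants implicit in $\asymp$. In particular, they are absolute once the shift is large enough that $\kappa\le2$. The value of $\eta_0$ is fixed, while $C$ and $\gamma$ may vary. Our upper bounds use the condition
\begin{equation}\label{step}
L\eta\le\frac{\eta_0\,\delta^2}{\delta+(\sigma_f/a)^4}
\end{equation}
and the event $\Omega_T=\{\min_ir_{T,i}\ge\sqrt a/2\}$.

\begin{theorem}[Convergence rate]\label{t:rate}
Suppose that Assumption \ref{asp} and \eqref{step} hold, with any $\mu\in[0,1)$. For $T\ge1$ put
\[
\mathcal E_T=\Big(1+\frac{L\eta}{\delta^2}\Big)\Big(\frac{\delta M}{\eta T}+\beta^2\Big)+\frac{L\eta\sigma_g^2}{\delta}+\frac{\delta M\sigma_g^2}{a}.
\]
(i) For every $\varepsilon>0$,
\[
\PP\Big(\min_{t<T}\|\nabla f(\theta_t)\|>\varepsilon\Big)\le\frac{C\mathcal E_T}{\varepsilon^2}+C\Big(\delta+\frac{L\eta}\delta\Big)\frac{\sigma_f^2}{a^2}.
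\]
(ii) The time average satisfies
\[
\frac1T\E\Big[\mathbf 1_{\Omega_T}\sum_{t<T}\|\nabla f(\theta_t)\|^2\Big]\le C\mathcal E_T.
\]
If also $\|g_t\|_\infty\le G_\infty$ for all $t$ and $\eta TG_\infty^2\le a$, then $\PP(\Omega_T)=1$.
\end{theorem}
Appendix \ref{a:rate} contains the proof.

\begin{remark}
Under the hypotheses of \eqref{old}, use \eqref{tune} with $\eta_1=\min\{\gamma/L,a/G_\infty^2\}$. Part (ii) gives
\[
\frac1T\sum_{t<T}\E\|\nabla f(\theta_t)\|^2\le\frac C{\sqrt T}\Big(\frac M{\eta_1}+\sigma_g^2\Big)+C\beta^2.
\]
Neither $r_T$ nor $n$ appears. Under independent sampling this is the optimal order $T^{-1/2}$, for batch size one and any fixed admissible shift.
\end{remark}

\subsection{Lower bound of the energy}
The next result controls $\Omega_T$ without a gradient bound.

\begin{theorem}[Survival of the energy]\label{t:energy}
Under Assumption \ref{asp} and \eqref{step},
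\[
\PP(\Omega_T^c)\le C\,\frac{\eta T}{a}\Big(\sigma_g^2+\frac{\beta^2}\delta\Big)+C\Big(\delta+\frac{L\eta}\delta\Big)\Big(\frac{\sigma_f^2}{a^2}+\frac{\sigma_g^2}{La}\Big).
\]
In particular, if there is no noise and $L\eta\le\eta_0(1-\mu)$, then $r_{t,i}\ge\sqrt a/2$ for all $t$ and $i$.
\end{theorem}
This is also proved in Appendix \ref{a:rate}.

\subsection{Sharpness}
Let $\mathcal P$ be the class of problems, in all dimensions, that satisfy Assumption \ref{asp} with given $L,a,B,\sigma_f,\sigma_g,\beta$. An \emph{output index} is a random $J\in\{0,\dots,T-1\}$ independent of the samples.

\begin{theorem}[Lower bounds on the error]\label{t:low}
For every $\eta>0$, $\mu\in[0,1)$, $T\ge1$ and output index $J$, there is a problem in $\mathcal P$ on which, with probability at least $1/4$,
\[
\|\nabla f(\theta_J)\|^2\ge\gamma\min\Big\{LM,\ \frac{\delta M}{\eta T}+\frac{LM}{\delta T}+\frac{\delta M\sigma_g^2}a+\beta^2+\sigma_g\sqrt{\frac{LM}T}\Big\}.
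\]
If $L\eta\ge C\delta$, there is a noiseless problem in $\mathcal P$ with $\|\nabla f(\theta_t)\|^2\ge\gamma LM$ for all $t<T$.
\end{theorem}
The examples are built in Appendix \ref{a:low}. By the last assertion, any rate that is free of the energy and the dimension needs a restriction on $\eta$. For $(\sigma_f/a)^4\le\delta$, condition \eqref{step} is optimal up to a constant.

Let $\operatorname{Err}_T(\mu)$ be the infimum of all $x$ for which some $\eta$ and some output index give $\PP(\|\nabla f(\theta_J)\|^2>x)\le1/5$ on every problem in $\mathcal P$.

\begin{theorem}[Exact rate]\label{t:exact}
If $\delta\sigma_f^2\le\gamma a^2$, then for all $T\ge1$,
\begin{equation}\label{law}
\operatorname{Err}_T(\mu)\asymp\min\Big\{LM,\ \sigma_g\sqrt{\frac{LM}T}+\frac{LM}{\delta T}+\frac{\delta M\sigma_g^2}a+\beta^2\Big\}.
\end{equation}
The lower bound holds without the condition on $\delta\sigma_f^2$.
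\end{theorem}
See Appendix \ref{a:exact} for the proof and for a choice of $\eta$ and $J$ that attains the bound.

\begin{remark}
(i) Fix the problem constants, with $\sigma_g>0$ and $\beta=0$. Then $\operatorname{Err}_T(\mu)=O(T^{-1/2})$ if and only if $1-\mu$ has order $T^{-1/2}$. For fixed $\mu$, and in particular for AEGD, the error does not tend to zero with any learning rate.

(ii) Let $\beta=\sigma_f\sigma_g/a>0$, and let the shift grow with $T$ while $M$ stays fixed. For fixed $\mu$, the optimal rate requires $a$ of order at least $T^{1/2}$. With tuned momentum, order $T^{1/4}$ is necessary and sufficient.

(iii) Batches of size $b$ divide both variances by $b$. At a fixed shift, accuracy $\|\nabla f\|\le\varepsilon$ is therefore reached under joint sampling with $b=O(\varepsilon^{-1})$, $\mu=1-1/b$ and $T=O(\varepsilon^{-3})$. For fixed $\mu$, the gradient variance has to be reduced to $O(\varepsilon^2)$.

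(iv) For $\beta>0$, all our examples use joint sampling and bounded stochastic gradients, except the one for $\sigma_g\sqrt{LM/T}$. When $M/a$ is bounded below, that term is dominated by the sum of the next two in \eqref{law}. The rate is then exact within the model of \cite{LT22} itself.
\end{remark}

\subsection{Joint sampling}
The term $\beta^2$ has a simple explanation. Under joint sampling, $v_t$ is an unbiased gradient of
\[
H(\theta)=\E_\xi\sqrt{f(\theta;\xi)+c},
\]
whose stationary points may differ from those of $f$.

\begin{theorem}[The objective seen by AEGDM]\label{t:H}
Consider joint sampling with i.i.d.\ samples. Suppose that every $f(\cdot\,;\xi)$ satisfies item 1 of Assumption \ref{asp}, and that $f(\cdot\,;\xi)+c\le B$. Then \eqref{tune} with $\eta_1=\gamma/L$ gives
\[
\frac1T\sum_{t<T}\E\|\nabla H(\theta_t)\|^2\le\frac{CLM}{a\sqrt T},
\]
where $\gamma$ and $C$ depend only on $B/a$.
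\end{theorem}
The proof is in Appendix \ref{a:H}.

\section{Discussion}\label{s:dis}
Each term of \eqref{law} has its own cause. The first is the statistical error of any stochastic gradient method. The second comes from weakly damped oscillations and penalizes large momentum. The third comes from exhaustion of the energy and penalizes small momentum. The fourth comes from the gap between $H$ and $\sqrt{f+c}$.

Some questions remain. In the range $\delta^2\ll L\eta\ll\delta$, which is never needed for the optimal rate, we have not matched the noise terms for each individual $\eta$. Our parameters depend on the horizon, and we have not optimized the dependence on $\kappa$. The online regret bound of \cite{LT22} is not treated here.

\appendix
\section{Auxiliary lemmas and notation}
The scheme \eqref{alg} is invariant under replacing $f+c$, $\theta$, $\eta$ by $(f+c)/a$, $\theta\sqrt{L/a}$, $L\eta$. This divides $B,M,\sigma_f$ by $a$, and divides $\nabla f,\sigma_g,\beta$ by $\sqrt{La}$. \emph{In all appendices we therefore take $a=L=1$.} Then $M,\sigma_f,\sigma_g,\beta\le C$. Put
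\[
R=\sqrt B,\qquad\alpha=\eta/\delta,\qquad\Lambda=1+\alpha/\delta,\qquad\sigma^2=\sigma_f^2+\sigma_g^2.
\]
Condition \eqref{step} implies $\alpha\le\eta_0$ and $\alpha\sigma_f^4/\delta\le\eta_0$. Let $F=\sqrt{f+c}$, and write
\[
F_t=F(\theta_t),\qquad p_t=\nabla F(\theta_t),\qquad e_t=v_t-p_t,
\]
\[
d_t=-2\eta r_tm_t,\qquad K_t=\eta\|m_t\|_{r_t}^2.
\]
Thus $d_0=0$, $d_{t+1}=\theta_{t+1}-\theta_t$ and $\|d_t\|^2\le4\eta RK_t$. We also write $r_0\in[1,R]$ for the common value of the initial energies.

\begin{lemma}\label{l:basic}
Under Assumption \ref{asp},
\begin{gather}
F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\tfrac14\|y-x\|^2,\label{F1}\\
1\le F_t\le R,\qquad\|p_t\|^2\le M/2,\label{F2}\\
\E_t\|e_t\|^2\le2\sigma_f^2\|p_t\|^2+\tfrac12\sigma_g^2,\qquad\E_te_t=\lambda_tp_t+b_t,\label{F3}
\end{gather}
where $0\le\lambda_t\le\sigma_f^2/2$ and $\|b_t\|\le\beta/2$. Also $\|\nabla f(\theta_t)\|^2\le2M$. Items 1--4 imply item 5 with $\beta=\sigma_f\sigma_g$.
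\end{lemma}
\begin{proof}
Concavity of the square root gives $F(y)\le F(x)+(f(y)-f(x))/(2F(x))$, hence \eqref{F1}. Taking $y=x-\nabla f(x)$ in item 1 gives $\|\nabla f(x)\|^2\le2(f(x)+c-1)$. Items 2 and 3 give $f(\theta_t)+c\le B$. This proves the gradient bound and \eqref{F2}.

Let $X=\tilde f_t+c$, $\bar X=\E_tX=F_t^2$ and $\chi=(\bar X/X)^{1/2}$. Jensen's inequality gives $\E_t\chi\ge1$. Moreover,
\[
\E_t\chi^2=1+\E_t\frac{(X-\bar X)^2}{X\bar X}\le1+\sigma_f^2.
\]
Hence $\E_t(\chi-1)^2\le\sigma_f^2$ and $\lambda_t:=\E_t\chi-1\in[0,\sigma_f^2/2]$. Now
\[
e_t=(\chi-1)p_t+\frac{\chi}{2F_t}\big(g_t-\nabla f(\theta_t)\big),\qquad\frac\chi{F_t}\le1,
\]
which gives \eqref{F3}. In item 5 we may replace $\chi$ by $\chi-1$, since $g_t$ is unbiased. The Cauchy--Schwarz inequality then gives the last claim.
\end{proof}

\begin{lemma}\label{l:id}
For all $t$ and $i$,
\begin{gather}
r_0-r_{t,i}=2\eta\sum_{s<t}r_{s+1,i}v_{s,i}^2,\label{I1}\\
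2\eta r_tv_t=\mu d_t-d_{t+1}-2\eta v_t^2d_{t+1},\label{I2}\\
|d_{t,i}|\le R\sqrt{2\alpha}.\label{I3}
\end{gather}
\end{lemma}
\begin{proof}
The energy update telescopes to \eqref{I1}. It also gives $(1+2\eta v_t^2)d_{t+1}=-2\eta r_t(\mu m_t+v_t)$, which is \eqref{I2}. Since the energy decreases, the Cauchy--Schwarz inequality and \eqref{I1} yield
\[
|d_{t,i}|\le2\eta\sqrt R\sum_{s<t}\mu^{t-1-s}\sqrt{r_{s+1,i}}\,|v_{s,i}|\le2\eta\sqrt R\,\delta^{-1/2}\Big(\frac R{2\eta}\Big)^{1/2}.\qedhere
\]
\end{proof}

The next lemma is the main estimate. Let $\tau_*$ be the first $t$ with $\min_ir_{t,i}<1/2$. Since $r_0\ge1$, it is a stopping time for the filtration underlying $\E_t$.

\begin{lemma}\label{l:main}
Suppose that Assumption \ref{asp} and \eqref{step} hold. For every bounded stopping time $\tau\le\tau_*$,
\begin{align}
\E\sum_{t<\tau}\|p_t\|^2&\le C\Big[\frac{\Lambda M}\alpha+(\Lambda\beta^2+\alpha\sigma_g^2)\,\E\tau\Big],\label{M1}\\
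\PP(\tau=\tau_*)&\le C\big[(\eta\sigma_g^2+\alpha\beta^2)\,\E\tau+(\delta+\alpha)\sigma^2\big].\label{M2}
\end{align}
\end{lemma}
\begin{proof}
Fix $\rho\in(0,1/8]$, depending only on $\kappa$, such that
\begin{equation}\label{rho}
\frac{1+\rho}{1-2\rho}(x+\rho M)\le x+\frac18\qquad(0\le x\le M).
\end{equation}
The constant $\eta_0$ is chosen after $\rho$. Define
\[
S_N=\eta\sum_{t<N}\|p_t\|^2,\qquad P_N=2\eta\sum_{t<N}\|p_t\|_{r_t}^2,
\]
\[
U_N=\eta\sum_{t<N}\|e_t\|^2,\qquad Q_N=\sum_{t\le N}\|d_t\|^2.
\]
For $N\le\tau_*$ we have $S_N\le P_N$.

\emph{Step 1: kinetic energy.} Since $m_{t+1}-p_t=\mu m_t+e_t$ and $r_{t+1}\le r_t$,
\begin{align*}
\ip{p_t}{d_{t+1}}&=\eta\|\mu m_t+e_t\|_{r_{t+1}}^2-K_{t+1}-\eta\|p_t\|_{r_{t+1}}^2\\
&\le\mu^2K_t-\mu\ip{d_t}{e_t}+\eta R\|e_t\|^2-K_{t+1}.
\end{align*}
For $\eta_0\le1/(4R)$ we have $\frac14\|d_{t+1}\|^2\le\frac\delta4K_{t+1}$. Also
\[
|\ip{d_t}{\E_te_t}|\le\tfrac\delta4K_t+4R\alpha\|\E_te_t\|^2\le\tfrac\delta4K_t+2R\alpha(\sigma_f^4\|p_t\|^2+\beta^2).
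\]
Let $W_N=-\mu\sum_{t<N}\ip{d_t}{e_t-\E_te_t}$. By \eqref{I3}, this is a square-integrable martingale. Inserting the above bounds in \eqref{F1} and using $\mu^2\le1-\delta$, we get
\begin{align*}
F_{t+1}+(1-\tfrac\delta4)K_{t+1}\le{}&F_t+(1-\tfrac{3\delta}4)K_t+W_{t+1}-W_t\\
&+\eta R\|e_t\|^2+2R\alpha(\sigma_f^4\|p_t\|^2+\beta^2).
\end{align*}
Put
\[
Y_N=M+W_N+RU_N+2R\alpha\beta^2N,\qquad\hat Y_N=Y_N+2R\sigma_f^4S_N/\delta.
\]
Summation and $F_0-F_N\le M$ give $\frac14K_N+\frac\delta2\sum_{t\le N}K_t\le\hat Y_N$. Therefore
\begin{equation}\label{kin}
Q_N\le8R\alpha\hat Y_N,\qquad\|d_N\|^2\le16R\eta\hat Y_N,\qquad\alpha\hat Y_N\le\alpha Y_N+2R\eta_0S_N.
\end{equation}

\emph{Step 2: a pathwise bound on the gradients.} Apply \eqref{F1} in both directions between $\theta_t$ and $\theta_{t+1}$. This gives
\[
\mu\ip{p_{t+1}}{d_{t+1}}-\ip{p_t}{d_{t+1}}\le\delta(F_t-F_{t+1})+\tfrac12\|d_{t+1}\|^2.
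\]
Put $X_t=2\eta\ip{p_t}{e_t}_{r_t}$. Take the inner product of \eqref{I2} with $p_t$, sum over $t<N$, and use \eqref{I3}. We obtain
\begin{equation}\label{vir}
\begin{aligned}
P_N+\sum_{t<N}X_t\le{}&\delta(F_0-1)+\tfrac12Q_N+\|p_N\|\|d_N\|\\
&+2R\sqrt{2\alpha}\,\eta\sum_{t<N}\|p_t\|\|v_t\|^2.
\end{aligned}
\end{equation}
For $t\ge1$ the vector $r_t$ is known before step $t$. Since $\lambda_t\ge0$, \eqref{F3} gives $\E_tX_t\ge-\eta R\beta\|p_t\|$. This also holds for $t=0$: from $r_0v_0=g_0/2$ and Jensen's inequality,
\begin{equation}\label{zero}
\E X_0=2\eta(F_0-\E r_0)\|p_0\|^2\ge0.
\end{equation}
With the martingale $W_N'=\sum_{t<N}(X_t-\E_tX_t)$, it follows that
\[
\sum_{t<N}X_t\ge W_N'-\rho S_N-C\eta\beta^2N.
\]
By \eqref{F2}, \eqref{kin} and $\eta=\alpha\delta$,
\[
\tfrac12Q_N+\|p_N\|\|d_N\|\le\rho\delta M+C_1\alpha\hat Y_N,\qquad C_1=4R+2R/\rho.
\]
The last term of \eqref{vir} is at most $C\sqrt\alpha\,(S_N+\eta\sum_{t<N}\|p_t\|\|e_t\|^2)$. Choose $\eta_0$ so that $2RC_1\eta_0+C\sqrt{\eta_0}\le\rho$. Then, for $N\le\tau_*$,
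\begin{equation}\label{path}
\begin{aligned}
(1-2\rho)P_N\le{}&\delta(F_0-1+\rho M)+C_1\alpha Y_N+C\eta\beta^2N-W_N'\\
&+C\sqrt\alpha\,\eta\sum_{t<N}\|p_t\|\|e_t\|^2.
\end{aligned}
\end{equation}

\emph{Step 3: proof of \eqref{M1}.} Take $N=\tau$ in \eqref{path} and take expectations. Optional stopping removes $W_\tau$ and $W_\tau'$. By \eqref{F3},
\begin{equation}\label{EU}
\E U_\tau\le2\sigma_f^2\,\E S_\tau+\eta\sigma_g^2\,\E\tau.
\end{equation}
By \eqref{F2}, \eqref{F3} and Young's inequality, the last term of \eqref{path} has expectation at most
\[
(C\sqrt\alpha+\tfrac18)\,\E S_\tau+C\alpha\eta\sigma_g^4\,\E\tau.
\]
Recall that $\sigma_g\le C$ and $(1-2\rho)P_\tau\ge\frac34S_\tau$. For small $\eta_0$ we can absorb all multiples of $\E S_\tau$ on the left, and we find
\begin{equation}\label{ES}
\E S_\tau\le C\big[(\delta+\alpha)(M+\alpha\beta^2\E\tau)+\alpha\eta\sigma_g^2\,\E\tau\big].
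\end{equation}
Division by $\eta=\alpha\delta$ gives \eqref{M1}.

\emph{Step 4: proof of \eqref{M2}.} Put $Z=(\eta\sigma_g^2+\alpha\beta^2)\E\tau$. By \eqref{kin}, \eqref{EU} and \eqref{ES},
\[
\E S_\tau+\E Q_\tau\le C(\delta+\alpha)(1+Z).
\]
Since $\E_t\|e_t\|^2\le C\sigma^2$, orthogonality of martingale increments gives
\[
\E W_\tau^2\le C\sigma^2\E Q_\tau,\qquad\E(W_\tau')^2\le C\eta\sigma^2\E S_\tau.
\]
Also $\E(r_0-F_0)^2\le\sigma_f^2$. Fix a small $\rho'>0$ depending only on $\kappa$. By \eqref{EU} and the inequalities of Markov and Chebyshev, the five quantities
\[
|W_\tau|,\qquad|W_\tau'|,\qquad U_\tau,\qquad\alpha\beta^2\tau,\qquad\delta|r_0-F_0|
\]
are all at most $\rho'$, except on an event of probability at most $C[Z+(\delta+\alpha)\sigma^2]$.

Outside that event, \eqref{path} gives
\[
(1-2\rho)P_\tau\le\delta(F_0-1)+\rho M+C(\eta_0+\rho'),
\]
where $C$ does not depend on $\rho'$ or $\eta_0$. For small $\rho'$ and $\eta_0$, \eqref{I1} and \eqref{rho} now imply
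\begin{align*}
\sum_i(r_0-r_{\tau,i})&\le2\eta\sum_{t<\tau}\|v_t\|_{r_t}^2\le(1+\rho)P_\tau+2R(1+\rho^{-1})U_\tau\\
&\le\delta(F_0-1)+\tfrac14.
\end{align*}
This bounds the energy spent by all coordinates together. On the other hand,
\[
r_0-\delta(F_0-1)=\mu r_0+\delta+\delta(r_0-F_0)\ge1-\rho'.
\]
Hence $r_{\tau,i}\ge\frac34-\rho'\ge\frac12$ for every $i$, so $\tau\ne\tau_*$.
\end{proof}

\section{Proof of Theorems \ref{t:rate} and \ref{t:energy}}\label{a:rate}
Apply Lemma \ref{l:main} with $\tau=\min\{T,\tau_*\}$. Then $\Omega_T^c=\{\tau=\tau_*\}$, so \eqref{M2} gives Theorem \ref{t:energy}. On $\Omega_T$ we have $\tau=T$. Since $\|\nabla f(\theta_t)\|^2\le4B\|p_t\|^2$, \eqref{M1} gives the bound in Theorem \ref{t:rate}(ii). If $\|g_t\|_\infty\le G_\infty$ and $\eta TG_\infty^2\le1$, then
\[
r_{T,i}\ge\exp\Big(-2\eta\sum_{t<T}v_{t,i}^2\Big)\ge e^{-1/2}>\tfrac12.
\]

For part (i), let $\tau_\varepsilon$ be the first $t$ with $\|\nabla f(\theta_t)\|\le\varepsilon$, and put $\tau=\min\{T,\tau_*,\tau_\varepsilon\}$. We may assume $\varepsilon^2\le2M$, as otherwise $\tau_\varepsilon=0$. By \eqref{M1},
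\[
\varepsilon^2\,\E\tau\le C\Lambda M/\alpha+C(\Lambda\beta^2+\alpha\sigma_g^2)\,\E\tau.
\]
If $\varepsilon^2<2C(\Lambda\beta^2+\alpha\sigma_g^2)$, the assertion is trivial. Otherwise $\E\tau\le2C\Lambda M/(\alpha\varepsilon^2)$. If $\tau_\varepsilon\ge T$, then $\tau=T$ or $\tau=\tau_*$. Markov's inequality and \eqref{M2} therefore give
\[
\PP(\tau_\varepsilon\ge T)\le\frac C{\varepsilon^2}\Big[\frac{\Lambda M}{\alpha T}+(\delta+\alpha)M\sigma_g^2+\Lambda M\beta^2\Big]+C(\delta+\alpha)(\sigma_g^2+\sigma_f^2).
\]
The assertion follows from $1\le2M/\varepsilon^2$ and $M\le C$.\qed

\section{Proof of Theorem \ref{t:low}}\label{a:low}
It suffices to treat each of the five terms separately, truncated at $M$. All examples start at $\theta_0=0$. In this appendix $\gamma$ is a fixed small constant, and $g>0$ is a scalar slope. Put $A=(1+R)/2$ and $w=\gamma M$. The interval $[1,R]$ has center $A$ and length at least $M/C$.

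Fix $\varphi\in C_c^\infty(\R)$ with $|\varphi|\le2$ and $\varphi(x)=x$ on $[-1,1]$. For $g^2\le\gamma^2M$ let
\[
\Phi_g(x)=A+w\varphi(gx/w).
\]
Then $|\Phi_g-A|\le2w$, $|\Phi_g'|\le Cg$ and $|(\Phi_g^2)''|\le C\gamma$. Moreover $\Phi_g'=g$ on $[-w/g,w/g]$.

\subsection{The term $\delta M/(\eta T)$}\label{e:lin}
Take $f+c=\Phi_g^2$ without noise. While the iterates stay in $[-w/g,w/g]$, each step has length at most $2R\alpha g$, and $|f'|\ge2g$. They stay there for $T$ steps if $g^2=\min\{\gamma^2M,\ w/(2R\alpha T)\}$.

\subsection{The term $M/(\delta T)$ and large learning rates}
We use the extension theorem of Wells \cite{W73}. Suppose that values $F(x)$ and vectors $v(x)$ on a closed subset of $\R^n$ satisfy
\[
F(y)\le F(x)+\tfrac12\ip{v(x)+v(y)}{y-x}+\tfrac D4\|y-x\|^2-\tfrac1{4D}\|v(y)-v(x)\|^2
\]
for all $x,y$ in that set. Then $F$ extends to $\R^n$ with a $D$-Lipschitz gradient that equals $v$ on the set.

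We shall prescribe the vectors $v_t$, generate $\theta_t$ by \eqref{alg} with $r_0=A$, and choose numbers $F_t$ with $F_0=A$. For $s<t<T$ they will satisfy
\begin{equation}\label{whit}
\begin{gathered}
\|v_t-v_s\|\le C\|\theta_t-\theta_s\|,\\
|F_t-F_s-\ip{v_s}{\theta_t-\theta_s}|\le C\|\theta_t-\theta_s\|^2,
\end{gathered}
\end{equation}
together with $|F_t-A|\le w$ and $g\le\|v_t\|\le\sqrt w$ for all $t<T$.

Such data can be realized as follows. Assign the data $(A,0)$ to every point at distance at least $\sqrt w$ from all the $\theta_t$. Then \eqref{whit} holds for all ordered pairs of data points, with some constant $C'$. This implies the condition of Wells with $D=5C'$. By Taylor's formula, the extension satisfies $|F-A|\le Cw$ and $\|\nabla F\|\le C\sqrt w$ everywhere. So $f+c=F^2$ takes values in $[1,B]$ and has a $C_*$-Lipschitz gradient, where $C_*\ge1$ depends only on $\kappa$. AEGDM on $f$ reproduces the prescribed trajectory, and $\|\nabla f(\theta_t)\|\ge2g$.

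Finally, $f(\theta/\sqrt{C_*})$ has a $1$-Lipschitz gradient. AEGDM on it with learning rate $\eta$ is a rescaling of AEGDM on $f$ with learning rate $\eta/C_*$. This changes only constants. The range $\eta<\delta^2$ is covered by Section \ref{e:lin}. It therefore suffices to construct the data for $\eta\ge\delta^2$, with
\begin{equation}\label{gchoice}
g^2=\frac{\gamma'w}{1+\delta T}\quad\text{if }\eta<\delta,\qquad g^2=\gamma'w\quad\text{if }\eta\ge\delta.
\end{equation}
Here $\gamma'$ is another small constant, and $g\le1$. Let $\mathbf e_0,\dots,\mathbf e_T$ be the unit vectors of $\R^{T+1}$.

\emph{Case $\eta\ge1$.} Take $v_t=g\mathbf e_t$ and $F_t=A$. For $s<t$ we have $\theta_{s,s}=0$ and $|\theta_{t,s}|\ge2\eta Ag/(1+2\eta g^2)\ge2g/3$. This gives \eqref{whit}.

\emph{Case $\delta^2\le\eta<1$.} We pass a pulse of momentum from each coordinate to the next. Let $k=\lfloor\eta^{-1/2}\rfloor$, so that $1/4\le\eta k^2\le1$ and $\delta k\le1$. Fix smooth nonnegative functions $h_0$ and $h$ as follows: $h_0=1$ on $(-\infty,2]$ and $h_0=0$ on $[3,\infty)$; $h$ is supported in $[0,3]$ and $h(x)=x$ on $[1,2]$. With $q_t=\sum_{s<t}\mu^s$, set
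\[
m_{t,0}=gq_th_0(t/k),\qquad m_{t,j}=gk\,h(t/k-j)\quad(1\le j\le T),
\]
and $v_t=m_{t+1}-\mu m_t=(m_{t+1}-m_t)+\delta m_t$. Note that $m_0=0$.

We have $q_t\le t$, and the first and second differences of $q_t$ are bounded by $1$ and $\delta\le1/k$. A bounded number of coordinates is active at any time. Hence
\[
\|m_t\|\le Cgk,\qquad\|v_t\|\le Cg,\qquad\|v_{t+1}-v_t\|\le Cg/k.
\]
For $t<k$ we have $v_t=g\mathbf e_0$. For $t$ in the block $I_j=[(j+1)k,(j+2)k)$, where $j\ge0$, we have $v_{t,j}\ge g$ and $m_{t,j}\ge gk/2$. For $j=0$ the latter uses $q_k\ge(1-e^{-\delta k})/\delta\ge k/2$. In particular $\|v_t\|\ge g$ for all $t<T$.

Each coordinate of $v_t$ is nonzero at most $3k+1$ times, so $r_{t,j}\ge A\exp(-C\eta kg^2)\ge1/C$. Consequently all coordinates of $d_t$ are nonpositive, and
\[
\|d_t\|\le Cg/k,\qquad K_t\le Cg^2,\qquad|d_{t,j}|\ge g/(Ck)\quad(t\in I_j).
\]
Given $s<t$, let $N$ be the number of integers $l\in(s,t]$ with $l\ge k$, and put $x=N/k$. These integers meet at most $x+2$ blocks. Different blocks move different coordinates, so the Cauchy--Schwarz inequality gives
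\begin{equation}\label{sep}
\|\theta_t-\theta_s\|^2\ge\frac{g^2}{Ck^2}\,\frac{N^2}{x+2}\ge\frac{g^2}{3C}\,x\min\{x,1\}.
\end{equation}
Since $v_l$ is constant for $l<k$, we also have
\begin{equation}\label{vdiff}
\|v_l-v_s\|\le Cg\min\{x,1\}\qquad(s\le l\le t).
\end{equation}
These two bounds prove the first inequality in \eqref{whit}.

Let $\vartheta=\mu^2$ if $\eta<\delta$, and $\vartheta=1$ otherwise. Define
\[
F_l-F_{l-1}=\begin{cases}\ip{v_{l-1}}{d_l},&l<k,\\-K_l+\vartheta K_{l-1},&l\ge k,\end{cases}
\]
and put $\epsilon_l=F_l-F_{l-1}-\ip{v_{l-1}}{d_l}$. We have the identity
\[
\ip{v_{l-1}}{d_l}=-K_l+\eta\mu^2\|m_{l-1}\|_{r_l}^2-\eta\|v_{l-1}\|_{r_l}^2.
\]
Also $0\le r_{l-1,j}-r_{l,j}\le C\eta g^2$ and $0\le\vartheta-\mu^2\le2\eta$. It follows that $|\epsilon_l|\le C\eta g^2\le Cg^2/k^2$. In the sum
\[
F_t-F_s-\ip{v_s}{\theta_t-\theta_s}=\sum_{l=s+1}^t\big(\ip{v_{l-1}-v_s}{d_l}+\epsilon_l\big),
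\]
the terms with $l<k$ vanish. Each of the other $N$ terms has size at most $C(g^2/k)\min\{x,1\}$, by \eqref{vdiff} and because $1/k\le\min\{x,1\}$ when $N\ge1$. Together with \eqref{sep}, this proves the second inequality in \eqref{whit}.

Finally, the steps $l<k$ change $F_l$ by at most $Cg^2$ in total. Telescoping the remaining steps gives $|F_t-A|\le Cg^2(1+(1-\vartheta)T)$. By \eqref{gchoice}, for small $\gamma'$ we obtain $|F_t-A|\le w$ and $\|v_t\|\le\sqrt w$. This proves the bound $M/(\delta T)$ and the last assertion of the theorem.

\subsection{The term $\delta M\sigma_g^2$}\label{e:en}
From now on assume $\sigma_g>0$. Put $u=\gamma\sigma_g$ and $\nu=\gamma\beta/\sigma_g$, so that $\nu\le\gamma\sigma_f\le w$. Choose
\[
g^2=\min\{\gamma^2M,\ w\delta u^2/(288R)\}.
\]
Then $g\le u/2$.

First let $\beta>0$, and put $\omega=u/\nu$. Smoothing a triangle wave gives a smooth function $\psi$ with $\psi(x+\pi)=-\psi(x)$, $|\psi|\le2$ and $|\psi'|\le1$, such that $|\psi'|=1$ outside a fraction $1/(4T)$ of each period. For $\xi$ uniform on $[0,2\pi]$ and $\theta=(\theta^1,\theta^2)$, define
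\[
\sqrt{f(\theta;\xi)+c}=\Phi_g(\theta^1+\theta^2)+\nu\psi\big(\omega(\theta^1-\theta^2)+\xi\big).
\]
The right side lies in $[1,R]$. The mean $f$ equals $\Phi_g(\theta^1+\theta^2)^2$ plus a constant. The standard deviations of loss and gradient are at most $C\nu\le\beta/\sigma_g$ and $Cu\le\sigma_g$. By the last claim of Lemma \ref{l:basic}, item 5 holds too. So the problem belongs to $\mathcal P$.

Let $x_t=\theta_{t,1}+\theta_{t,2}$. As long as $|x_t|\le w/g$, we have $\|\nabla f(\theta_t)\|\ge2g$ and
\begin{equation}\label{signs}
v_t=(g+uz_t,\ g-uz_t),
\end{equation}
where $z_t$ is the sampled value of $\psi'$. The $z_t$ are i.i.d.\ and symmetric. They can be coupled with independent uniform signs so that the two sequences agree for all $t<T$ with probability at least $3/4$.

If $\beta=0$, take $f+c=\Phi_g(\theta^1+\theta^2)^2$ with exact losses, and $g_t=\nabla f(\theta_t)+2\Phi_g(x_t)uz_t(1,-1)$ with uniform signs $z_t$. This gives \eqref{signs} directly.

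Consider the recursion driven by \eqref{signs} with uniform signs for all times. Put $y=\eta u^2/2$. Then $r_{t,i}\le R(1+y)^{-t}$, and
\[
\log\frac{r_{t,2}}{r_{t,1}}=\ell\sum_{s<t}z_s,\qquad\ell=\log\frac{1+2\eta(u+g)^2}{1+2\eta(u-g)^2}\le\frac{8\eta ug}{1+y}.
\]
Hence $|r_{t,1}-r_{t,2}|\le R(1+y)^{-t}\ell\,|\sum_{s<t}z_s|$. With $n_t=\sum_{s<t}\mu^{t-1-s}z_s$ and $q_t=\sum_{s<t}\mu^s\le1/\delta$,
\[
x_t-x_{t-1}=-2\eta\big[(r_{t,1}+r_{t,2})gq_t+(r_{t,1}-r_{t,2})un_t\big].
\]
The Cauchy--Schwarz inequality gives $\E|n_t\sum_{s<t}z_s|\le t$. Therefore
\begin{align*}
\E\sum_{t\ge1}|x_t-x_{t-1}|&\le2\eta R\sum_{t\ge1}(1+y)^{-t}\Big(\frac{2g}\delta+u\ell t\Big)\\
&\le\frac{8Rg}{\delta u^2}+\frac{64Rg}{u^2}\le\frac w{4g}.
\end{align*}
By Markov's inequality and the coupling, with probability at least $1/2$ the actual run has $|x_t|\le w/g$ for all $t<T$. This proves the bound for every $\eta$.

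\subsection{The term $\beta^2$}
Let $\beta>0$, and keep $u,\nu,\omega$ from Section \ref{e:en}. Let $\xi=(\phi,\iota)$, where $\phi$ is uniform on $[0,2\pi]$ and $\iota$ is an independent fair bit. Define two problems on $\R$ by
\begin{align*}
\sqrt{f^{(1)}(\theta;\xi)+c}&=A+\nu\sin(\omega\theta+\phi)+\nu\iota\cos\phi,\\
\sqrt{f^{(2)}(\theta;\xi)+c}&=A+\nu\sin(\omega\theta+\phi)+\nu\iota\sin\phi.
\end{align*}
Up to additive constants, their means are $\frac12\nu^2\sin\omega\theta$ and $\frac12\nu^2\cos\omega\theta$. The second derivatives are bounded by $u^2/2\le1$. The range and noise conditions hold as in Section \ref{e:en}, so both problems belong to $\mathcal P$. At every point,
\[
|\nabla f^{(1)}|^2+|\nabla f^{(2)}|^2=\nu^2u^2/4=\gamma^4\beta^2/4.
\]
Both problems give $v_t=u\cos(\omega\theta_t+\phi_t)$. When $\iota_0=0$ they also give the same $r_0$. Thus, with common samples, the two runs coincide with probability at least $1/2$. For one of the two problems, $|\nabla f(\theta_J)|^2\ge\gamma^4\beta^2/8$ therefore holds with probability at least $1/4$.

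\subsection{The term $\sigma_g\sqrt{M/T}$}
We check that the argument of \cite{AC23} applies within $\mathcal P$. Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. By \cite{CD20} and \cite[Lemma 2]{AC23}, for each $n$ there is a function $\Psi$ on $\R^n$ with $152$-Lipschitz gradient such that
\[
\|\nabla\Psi\|_\infty\le23,\qquad\operatorname{prog}(\nabla\Psi(x))\le\operatorname{prog}(x)+1,
\]
and $\|\nabla\Psi(x)\|\ge1$ whenever $x_n=0$. It is a sum of $n$ terms, each of absolute value at most $e\sqrt{2\pi e}<12$.

Let $g^2=\gamma\min\{M,\sigma_g\sqrt{M/T}\}$ and $n=\lfloor M/(3648g^2)\rfloor\ge1$. Then
\[
f(\theta)+c=1+M/2+152g^2\,\Psi\big(\theta/(152g)\big)
\]
lies in $[1,B]$ and has a $1$-Lipschitz gradient. Use exact losses. To form $g_t$, multiply coordinate $\operatorname{prog}(\theta_t)+1$ of the gradient, if it exists, by $z_t/p$. Here the $z_t$ are independent Bernoulli variables with mean $p=\min\{1,529g^2/\sigma_g^2\}$. This estimate is unbiased and has variance at most $\sigma_g^2$.

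AEGDM does not move a coordinate before it receives a nonzero gradient there. Hence $\operatorname{prog}(\theta_t)\le\sum_{s<t}z_s$. For small $\gamma$,
\[
\PP\Big(\sum_{s<T}z_s\ge n\Big)\le\frac{pT}n\le\frac{Cg^4T}{M\sigma_g^2}\le\frac12.
\]
Outside this event, $\|\nabla f(\theta_t)\|\ge g$ for all $t<T$.\qed

\section{Proof of Theorem \ref{t:exact}}\label{a:exact}
The lower bound follows from Theorem \ref{t:low}. For the upper bound put
\[
E=\sigma_g\sqrt{M/T}+\frac M{\delta T}+\delta M\sigma_g^2+\beta^2,
\]
and let $\gamma$ be a small constant. If $E>\gamma M$, take $J=0$ and use $\|\nabla f(\theta_0)\|^2\le2M$. Otherwise choose
\[
\alpha=\min\Big\{\gamma\delta,\frac E{\sigma_g^2}\Big\},\qquad\eta=\alpha\delta,\qquad N=\min\Big\{T,\Big\lceil\frac{\gamma M}{\alpha E}\Big\rceil\Big\},
\]
with $E/0=\infty$. Let $J$ be uniform on $\{0,\dots,N-1\}$. For small $\gamma$, condition \eqref{step} holds and $\Lambda\le2$.

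We have $\delta\sigma_g^2+\beta^2\le CE/M\le C\gamma$ and $\alpha N\le\gamma M/E+1$. Since $\delta\sigma_f^2\le\gamma$, Theorem \ref{t:energy} gives
\[
\PP(\Omega_N^c)\le C\alpha N(\delta\sigma_g^2+\beta^2)+C\delta\sigma^2\le C\gamma,
\]
with $C$ independent of $\gamma$. Fix $\gamma$ so that this is at most $1/10$. Next, $\alpha\sigma_g^2\le E$ and
\[
\frac M{\alpha N}\le\frac M{\gamma\delta T}+\frac{M\sigma_g^2}{ET}+\frac E\gamma\le CE.
\]
Thus $\mathcal E_N\le CE$. By Theorem \ref{t:rate}(ii) and Markov's inequality, the event $\Omega_N\cap\{\|\nabla f(\theta_J)\|^2>CE\}$ has probability at most $1/10$ for large $C$. The total probability of failure is at most $1/5$.\qed

\section{Proof of Theorem \ref{t:H}}\label{a:H}
As in Lemma \ref{l:basic}, each function $\sqrt{f(\cdot\,;\xi)+c}$ satisfies \eqref{F1}, takes values in $[1,R]$, and has squared gradient norm at most $M/2$. By dominated convergence, $H$ has the same properties and $\E_tv_t=\nabla H(\theta_t)$. Replace $F$ by $H$ in the definitions of $F_t$, $p_t$ and $e_t$. Then \eqref{F1}--\eqref{F3} hold with $\sigma_f$, $\beta$, $\sigma_g^2$ replaced by $0$, $0$, $M$.

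Steps 1--3 of the proof of Lemma \ref{l:main} use no other property of $F$, except in \eqref{zero}. In its place we now have $|X_0|\le2\eta RM$. This adds at most $C\alpha M$ to \eqref{path}, so \eqref{ES} and \eqref{M1} remain valid.

With $\delta=T^{-1/2}$ and $\eta=\gamma/T$, we have $\alpha=\gamma T^{-1/2}\le\eta_0$ and $\Lambda\le2$. Also $r_{T,i}\ge e^{-\eta TM}\ge1/2$ for small $\gamma$, so we may take $\tau=T$. Then \eqref{M1} gives
\[
\frac1T\sum_{t<T}\E\|\nabla H(\theta_t)\|^2\le C\Big(\frac M{\alpha T}+\alpha M\Big)\le\frac{CM}{\sqrt T}.
\]
Undoing the normalization replaces $M$ by $LM/a$.\qed

\end{document}
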